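# Bounding Minimum Spanning Trees by Uniform Spanning Trees: Sharp Guarantees for Discrete Structured Variational Auto-Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational auto-encoders (VAEs) with structured latent variables are often trained by adding Gumbel noise to each edge score and calling a combinatorial solver. The output is then treated as a sample from the Gibbs distribution, although it has a different law. We determine the worst-case error of this substitution. On every connected graph with $n$ vertices and for all scores, the solver returns each spanning tree with probability at most $(e/2)^{n-1}$ times its Gibbs probability. Equivalently, the minimum spanning tree with exponential weights is dominated, tree by tree, by the weighted uniform spanning tree. For matroids of rank $r$ the factor is $(\pi/2)^r$, and for top-$r$ selection it is $(1.2984\ldots)^r$. All three constants are sharp. For every family of $r$-sets that is not a matroid, the ratio is unbounded. These results quantify how far the usual importance-weighted objective can exceed the log-likelihood.

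## 1 Introduction

A discrete structured VAE explains an observation through a latent combinatorial object, such as a tree of interactions or a parse. Its encoder scores edges, and the scores define a Gibbs distribution over exponentially many objects. Perturb-and-MAP [17] replaces sampling from this distribution by one optimization over noisy scores. Berliner et al. [4] showed that the resulting model can be trained with Natural Evolution Strategies (NES), using forward passes only.

Their objective rests on an approximation. The latent structure is drawn by perturb-and-MAP, but its log-probability is evaluated as if it came from the Gibbs distribution. The two laws agree for one categorical variable and differ for trees. A convergence guarantee for the optimizer does not tell us whether the quantity being optimized still bounds the likelihood.

For spanning trees, this is a question about two classical random objects. The Gibbs distribution is the weighted uniform spanning tree, whose probabilities are given by a determinant. The perturb-and-MAP distribution is the random minimum spanning tree, whose probabilities are sums over all orders in which Kruskal's algorithm can build a tree. Its most likely tree is known for the complete graph with equal scores [1]. We know of no earlier comparison, up to a factor $C^n$, that holds on all graphs.

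In this work we prove such a comparison with the best possible $C$, and we characterize the structures for which a finite factor exists.

**Our contributions:** (1) We prove that perturb-and-MAP overweights any spanning tree by at most $(e/2)^{n-1}$, and that no other i.i.d. continuous noise achieves a smaller base. (2) We prove that a finite factor exists exactly for matroids, where the sharp base is $\pi/2$. (3) We deduce valid likelihood bounds for the spanning-tree and edge-subset models of [4], and show that no corresponding guarantee holds for importance weighting with dependency trees.

## 2 Background

**Discrete structured VAEs.** Let $\mathcal Z$ be a nonempty family of $r$-element subsets of a finite set $E$, with $r\ge1$. We identify a set with its indicator vector. Given scores $h\in\mathbb R^E$, put $\lambda_f=e^{h_f}$ and $\lambda^z=\prod_{f\in z}\lambda_f$. The Gibbs distribution is

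$$p_h(z)=\frac{\lambda^z}{Z},\qquad Z=\sum_{z\in\mathcal Z}\lambda^z .$$

Let $(\gamma_f)_{f\in E}$ be independent Gumbel variables, with $\mathbb P(\gamma_f\le s)=\exp(-e^{-s})$. The perturb-and-MAP distribution is

$$q_h(z)=\mathbb P\Big(z=\arg\max_{z'\in\mathcal Z} z'^\top(h+\gamma)\Big).$$

We study the worst-case ratio

$$R(\mathcal Z)=\sup_{h}\ \max_{z\in\mathcal Z}\ \frac{q_h(z)}{p_h(z)} .$$

For a positive generative model $P_\theta(x,z)$ and independent samples $z_1,\dots,z_N\sim q_h$, define

$$\mathcal L_N=\mathbb E\log\frac1N\sum_{j=1}^N\frac{P_\theta(x,z_j)}{p_h(z_j)} .\tag{1}$$

With a uniform prior and scores normalized so that $Z=1$, the full loss of [4] is $-\mathcal L_1$. Adding a constant to all scores achieves this normalization without changing $p_h$ or $q_h$. For $N>1$, Eq. 1 is the importance-weighted objective [5] under the same substitution.

**Matroids.** The family $\mathcal Z$ is the set of bases of a matroid of rank $r$ if, for all $B,B'\in\mathcal Z$ and $i\in B\setminus B'$, there is $f\in B'\setminus B$ with $B-i+f\in\mathcal Z$. For brevity we then call $\mathcal Z$ a matroid. Examples are the spanning trees of a connected graph and the family of all $r$-subsets.

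Fix a basis $B$ and label its elements $1,\dots,r$. For $f\in E$ let

$$C(f)=\{i\in B:\ B-i+f\in\mathcal Z\}.$$

This is the smallest subset of $B$ that spans $f$. In particular, $C(i)=\{i\}$ for $i\in B$. In a graph, $C(f)$ is the path in the tree $B$ between the endpoints of $f$.

## 3 Comparing perturb-and-MAP with the Gibbs distribution

We first express the ratio as an integral. For a basis $B$ of a matroid, define

$$U(t)=\sum_{f\in E}\lambda_f\max_{i\in C(f)}t_i,\qquad I=\int_{\mathbb R_+^r}e^{-U(t)}\,dt,\tag{2}$$

where an empty maximum is zero.

**Lemma 1.** *We have $q_h(B)/p_h(B)=ZI$. If $t$ has density $e^{-U}/I$, then $\mathbb E\,U(t)=r$, and the differential entropy of $t$ is $H=r+\log I$.*

The proof is in Appendix A.1.

**Spanning trees.** Here $Z$ is a determinant, and we control $I$ through a second determinant. Number the vertices $0,\dots,r$ so that edge $i$ of $B$ joins vertex $i$ to a smaller vertex, its parent. Draw $t$ as in Lemma 1. Let $\Pi_s$ be the partition of the vertices into components of the forest $\{i:t_i\le s\}$. On vertex vectors $a$ whose entries sum to zero, define the quadratic form

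$$Q(a)=\frac12\,\mathbb E\int_0^\infty\sum_{A\in\Pi_s}\Big(\sum_{v\in A}a_v\Big)^2ds .\tag{3}$$

Write $\delta_v$ for the unit vector at $v$. Let $\Sigma$ be the matrix of $Q$ in the basis $\delta_1-\delta_0,\dots,\delta_r-\delta_0$.

The value $Q(\delta_u-\delta_v)$ is the expected time at which $u$ and $v$ become connected. The next lemma shows that the entropy of the edge times forces this geometry to have large volume.

**Lemma 2.** *The matrix $\Sigma$ is positive definite, and $\det\Sigma\ge(2/e^2)^r\,e^{H}$.*

The proof is in Appendix A.2. Together with the matrix-tree theorem, it gives our main result.

**Theorem 1.** *For every connected graph on $n\ge2$ vertices, all scores $h$ and every spanning tree $T$,*

$$q_h(T)\le\Big(\frac e2\Big)^{n-1}p_h(T).$$

*For a star $T$ in the complete graph with $h=0$, the ratio $q_h(T)/p_h(T)$ is at least $\frac{\sqrt2}{n}(e/2)^{n-1}$.*

The proof is in Appendix A.3.

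**General matroids.** A general matroid has no determinant formula for $Z$. Instead, we bound $Z$ by the volume of a convex body and express $I$ through the volume of its polar. The Blaschke–Santaló inequality then bounds their product, and the resulting exponential rate is exact.

**Theorem 2.** *Every matroid $\mathcal Z$ of rank $r$ satisfies $R(\mathcal Z)\le(\pi/2)^r$. Conversely, for every $0<c<\pi/2$ and all sufficiently large $r$, there is a matroid of rank $r$ with a basis $B$ such that $q_0(B)\ge c^r p_0(B)$.*

The proof is in Appendix B.1. The lower bounds in Theorems 1 and 2 use equal scores. At equal scores, every i.i.d. continuous noise orders the elements uniformly at random, and so produces the same random basis. Thus no change of noise law or temperature can improve the bases $e/2$ and $\pi/2$.

Subset selection admits a smaller constant. Let

$$\kappa=\max_{a>0}\frac{(1+a)(1-e^{-a})}{a}=1.2984\ldots$$

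**Theorem 3.** *If $\mathcal Z$ consists of all $r$-subsets of $E$, then $R(\mathcal Z)\le\kappa^r$. There is an absolute constant $c>0$ such that $R(\mathcal Z)\ge c\,\kappa^r/\sqrt r$ whenever $|E|$ is sufficiently large in terms of $r$.*

The proof is in Appendix B.2.

**Other structures.** The matroid assumption is also necessary.

**Theorem 4.** *If a family $\mathcal Z$ of $r$-sets is not a matroid, then $R(\mathcal Z)=\infty$.*

The proof is in Appendix B.3. Hence $R(\mathcal Z)$ is either at most $(\pi/2)^r$ or infinite.

## 4 Applications

### 4.1 The training objective

The evidence lower bound of the distribution that is actually sampled is

$$\mathrm{ELBO}(q_h)=\mathbb E_{z\sim q_h}\log\frac{P_\theta(x,z)}{q_h(z)} .$$

**Corollary 1.** *For all $h$, $\theta$, $x$ and $N$,*

$$0\le\mathcal L_1-\mathrm{ELBO}(q_h)=\mathrm{KL}(q_h\|p_h)\le\log R(\mathcal Z),$$

$$\mathcal L_N\le\log P_\theta(x)+\log R(\mathcal Z).$$

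*The supremum of $\mathcal L_N-\log P_\theta(x)$ over scores, positive models and $N$ equals $\log R(\mathcal Z)$.*

The proof is in Appendix C. The inequalities are uniform in the parameters, so they remain true after the Gaussian averaging used by NES.

### 4.2 Latent structure recovery

For spanning trees, $\mathcal L_N-0.307(n-1)$ is a lower bound on the log-likelihood. An unbiased estimate needs $N$ runs of Kruskal's algorithm and the decoder, and one determinant. The correction is constant, so it does not affect the gradient.

For the ten-vertex trees in [4], the correction is below 2.8 nats, while the uniform prior has entropy 18.4 nats. For their model that selects nine arbitrary edges, Theorem 3 gives a correction below 2.4 nats.

A correction linear in $n$ is needed even for the KL divergence. Take a triangle with rates $1,1,\lambda$, and let $T$ consist of the two unit-rate edges. Then

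$$q_h(T)=\frac{2}{(2+\lambda)(1+\lambda)},\qquad p_h(T)=\frac1{1+2\lambda}.$$

These differ at $\lambda=2$, and the divergence adds over triangles joined at cut vertices. Letting $\lambda\to\infty$ also shows that Theorem 1 has no pointwise reverse inequality.

### 4.3 Dependency parsing

Consider a root $0$ and at least two words. Take the trees $\{0\to1,\,1\to2\}$ and $\{0\to2,\,2\to1\}$, and extend both by the chain $2\to3\to\cdots$. Both are projective. The arc $0\to1$ of the first cannot be exchanged for any arc of the second. So neither projective nor non-projective dependency trees form a matroid.

By Theorem 4 and Corollary 1, the importance-weighted objective can exceed the log-likelihood by an arbitrary amount at a fixed sentence length. This statement lets $N$ grow. It does not assert that $\mathrm{KL}(q_h\|p_h)$ is unbounded.

### 4.4 Minimum spanning trees with i.i.d. weights

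Let a connected graph have $n$ vertices and $\tau$ spanning trees, and give its edges i.i.d. continuous weights. By Theorem 1, every tree is the minimum spanning tree with probability at most $(e/2)^{n-1}/\tau$. Consequently,

$$\log\tau-(n-1)(1-\log2)\ \le\ \text{entropy of the minimum spanning tree}\ \le\ \log\tau .$$

## 5 Related work

Most guarantees for low-dimensional perturbations concern the maximum value. Barvinok and Samorodnitsky [3] use it to estimate the logarithm of the size of a set family. Hazan and Jaakkola [12] use it to bound the log-partition function. Balog et al. [2] give an identity that links the error of this bound, the sampling KL divergence and the error of an entropy bound. Our results control the probability of each individual maximizer.

Paulus et al. [18] describe the Gumbel–Kruskal sampler as sequential sampling of edges, and Kool et al. [14] treat top-$r$ selection. For subsets, $q_h$ and $p_h$ are the successive and rejective sampling designs studied by Hájek [11].

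Lyons, Peres and Schramm [16] express the probability of a minimum spanning tree as a sum over edge orders. The work closest to Theorem 1 is that of Babson et al. [1]. They show that stars are the most likely trees in the complete graph with i.i.d. weights, and they compute the probability of a star. Our lower-bound example is theirs. Theorem 1 shows that it is extremal, within a factor $n$, among all graphs and all exponential rates. Tapp [21] studies the probabilities of trees in grids. Hoeksma et al. [13] study expected cost under exponential weights, and Gupta [10] bounds pairwise edge correlations.

Deshpande and Vempala [6] bound a different sequential sampler by $r!$ times volume sampling. Measuring a metric through the volume of a Euclidean embedding, as in Lemma 2, is in the spirit of Feige [7]. The volume formula in Appendix B.1 is a form of Postnikov's formula for sums of simplices [19].

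## 6 Conclusion

We found the sharp exponential rate at which perturb-and-MAP can overweight a subset, a spanning tree or a matroid basis, and showed that the ratio is unbounded for all other families of equal-size sets. For matroid latent spaces, the normalized forward-pass objective is therefore a likelihood bound after an explicit constant shift.

The constants are sharp for the largest probability ratio and for importance weighting. For $\mathrm{KL}(q_h\|p_h)$ they give the correct linear order, and the best coefficient remains open.

## Appendix A. Proofs for spanning trees

### A.1 Proof of Lemma 1

The clocks $\xi_f=e^{-h_f-\gamma_f}$ are independent exponential variables with rates $\lambda_f$. They are almost surely distinct. A basis of a matroid is optimal exactly when no single exchange improves it. So the solver returns $B$ exactly when

$$\xi_f>\max_{i\in C(f)}\xi_i\qquad\text{for all }f\notin B.$$

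Conditioning on $\xi_i=t_i$ for $i\in B$ gives

$$q_h(B)=\int_{\mathbb R_+^r}\prod_{i\in B}\lambda_ie^{-\lambda_it_i}\prod_{f\notin B}e^{-\lambda_f\max_{i\in C(f)}t_i}\,dt=\lambda^BI .$$

Dividing by $p_h(B)=\lambda^B/Z$ proves the first claim.

Since $U$ is homogeneous of degree one, $\int e^{-\beta U}=\beta^{-r}I$. Differentiating at $\beta=1$ gives $\mathbb E\,U=r$. Hence $H=\mathbb E[U+\log I]=r+\log I$. ∎

### A.2 Proof of Lemma 2

There are constants $c_1,c_2>0$ with $c_1\|t\|_1\le U(t)\le c_2\|t\|_1$. Therefore $t$ has all moments, and its marginal densities are positive and have integrable logarithms.

The integrand in Eq. 3 is bounded for fixed $a$. It vanishes for $s\ge\max_it_i$ and equals $\|a\|_2^2$ for $s<\min_it_i$. Thus $Q$ is finite and positive definite.

Let $g_i$ and $F_i$ be the conditional density and distribution function of $t_i$ given $t_{<i}=(t_1,\dots,t_{i-1})$. Put $H_i=-\mathbb E\log g_i(t_i)$, so that $H=\sum_iH_i$.

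By Gram–Schmidt orthogonalization,

$$\det\Sigma=\prod_{i=1}^r\min_a Q(a),$$

where the $i$-th minimum is over zero-sum vectors $a$ supported on $\{0,\dots,i\}$ with $a_i=1$. It suffices to prove $Q(a)\ge(2/e^2)e^{H_i}$ for every such $a$.

Fix $s$. Let $m$ be the sum of $a_v$ over the vertices $v<i$ that lie in the same block of $\Pi_s$ as the parent of $i$. The vertices $0,\dots,i-1$ form a subtree of $B$, with edges $1,\dots,i-1$. Hence $m$ depends only on $s$ and $t_{<i}$. There are two cases.

- If $t_i>s$, the block of $i$ contains no smaller vertex, because every path from $i$ to a smaller vertex uses edge $i$. The blocks of $i$ and of its parent contribute $1+m^2$ to the integrand.
- If $t_i\le s$, the two vertices share a block, which contributes $(1+m)^2$.

The other blocks contribute nonnegative terms. Therefore

$$\mathbb E\Big[\sum_{A\in\Pi_s}\Big(\sum_{v\in A}a_v\Big)^2\ \Big|\ t_{<i}\Big]\ \ge\ 1+m^2+2mF_i(s)\ \ge\ 1-F_i(s)^2 .$$

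Integrating over $s$ and applying Jensen's inequality,

$$2Q(a)\ge\mathbb E\int_0^\infty\big(1-F_i(s)^2\big)ds=\mathbb E\,\frac{1-F_i(t_i)^2}{g_i(t_i)}\ge\exp\Big(H_i+\mathbb E\log\big(1-F_i(t_i)^2\big)\Big).$$

The variable $F_i(t_i)$ is uniform on $(0,1)$, and $\int_0^1\log(1-u^2)\,du=2\log2-2$. So $2Q(a)\ge(4/e^2)e^{H_i}$, as required. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Take $B=T$ and $r=n-1$. Let $L$ be the Laplacian with edge weights $\lambda_f$, with row and column $0$ deleted. The weighted matrix-tree theorem states that $\det L=Z$.

The endpoints of an edge $f=\{u,v\}$ lie in different blocks of $\Pi_s$ exactly when $s<\max_{i\in C(f)}t_i$. Hence $Q(\delta_u-\delta_v)=\mathbb E\max_{i\in C(f)}t_i$. By Lemma 1,

$$\operatorname{tr}(L\Sigma)=\sum_{f=\{u,v\}}\lambda_f\,Q(\delta_u-\delta_v)=\mathbb E\,U(t)=r .$$

The $r$ eigenvalues of $\Sigma^{1/2}L\Sigma^{1/2}$ are positive and have mean one, so their product is at most one. Lemmas 1 and 2 now give

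$$1\ \ge\ Z\det\Sigma\ \ge\ Z\,(2/e^2)^r\,e^rI\ =\ (2/e)^r\,\frac{q_h(T)}{p_h(T)} .$$

**Lower bound.** Run Kruskal's algorithm on the complete graph with equal rates. Suppose the first $k$ accepted edges belong to a given star $T$. By memorylessness, the next accepted edge is uniform among the

$$\binom{r+1}2-\binom{k+1}2=\frac{(r-k)(r+k+1)}2$$

edges that join different components. Of these, $r-k$ belong to $T$. Hence

$$q_0(T)=\prod_{k=0}^{r-1}\frac2{r+k+1}=\frac{2^r\,r!}{(2r)!}\ge\frac1{\sqrt2}\Big(\frac e{2r}\Big)^r .$$

The last step uses the fact that $k!\,e^k/k^{k+1/2}$ decreases in $k$. Cayley's formula gives $1/p_0(T)=(r+1)^{r-1}\ge2r^r/n$. Multiplying the two bounds proves the claim. ∎

## Appendix B. Proofs for general structures

### B.1 Proof of Theorem 2

We use the following standard facts [20].

- The volume of a Minkowski sum in $\mathbb R^r$ is $\operatorname{vol}(\sum_f\lambda_fK_f)=\sum_{f_1,\dots,f_r}\lambda_{f_1}\cdots\lambda_{f_r}V(K_{f_1},\dots,K_{f_r})$, where $V$ is the mixed volume.
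- Mixed volume is monotone in each argument. It vanishes if some $k$ arguments lie in a common subspace of dimension less than $k$.
- (Blaschke–Santaló.) An origin-symmetric convex body $K$ and its polar satisfy $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\pi^r/\Gamma(r/2+1)^2$.

**A volume formula.** For $S\subseteq\{1,\dots,r\}$, let $D_S$ be the convex hull of $0$ and the vectors $\pm\delta_i$, $i\in S$. Call $(S_1,\dots,S_r)$ a *Hall tuple* if it has a system of distinct representatives.

For a Hall tuple, the bodies $D_{S_j}$ contain distinct coordinate segments $[-\delta_i,\delta_i]$, whose mixed volume is $2^r/r!$. They are also contained in the full cross-polytope, whose volume is $2^r/r!$. So their mixed volume equals $2^r/r!$.

For any other tuple, Hall's theorem gives $k$ sets whose union has fewer than $k$ elements, and the mixed volume is zero. Thus, for any finite family of sets $S_f$ and weights $\lambda_f\ge0$,

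$$\operatorname{vol}\Big(\sum_f\lambda_fD_{S_f}\Big)=\frac{2^r}{r!}\sum_{\substack{f_1,\dots,f_r\\(S_{f_1},\dots,S_{f_r})\text{ Hall}}}\lambda_{f_1}\cdots\lambda_{f_r}.\tag{4}$$

**Upper bound.** Let $K=\sum_f\lambda_fD_{C(f)}$. It is origin-symmetric and contains a box around the origin. Its support function is $U(|t_1|,\dots,|t_r|)$, which is the norm with unit ball $K^\circ$. Integrating the exponential of minus this norm over $\mathbb R^r$ gives

$$2^rI=r!\operatorname{vol}(K^\circ).$$

An independent set $A$ is spanned by $\bigcup_{f\in A}C(f)$, so this union has at least $|A|$ elements. By Hall's theorem, each of the $r!$ orderings of each basis gives a Hall tuple. Eq. 4 therefore implies $\operatorname{vol}(K)\ge2^rZ$. Consequently,

$$ZI\le\frac{r!}{4^r}\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\Big(\frac\pi2\Big)^r\frac{r!}{2^r\,\Gamma(r/2+1)^2}.$$

The last fraction equals $\frac1\pi\int_0^\pi\sin^r\vartheta\,d\vartheta\le1$. Lemma 1 completes the upper bound.

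**Lower bound.** We construct matroids whose body $K$ has nearly the volume product of a ball, on the exponential scale. The proof has three steps.

*Step (i): a polynomial.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $w(u)=\Phi^{-1}((1+u)/2)$ on $[0,1)$. Then

$$w(0)=0,\qquad w'=\frac1{2\varphi(w)}=\sqrt{\pi/2}\;e^{w^2/2}.$$

By induction, all derivatives of $w$ are nonnegative. Bernstein's theorem [8] states that such a function equals its Taylor series on $[0,1)$. So $w(u)=\sum_{k\ge1}a_ku^k$, with $a_k\ge0$ and $a_1>0$.

For an increasing function $v$, write

$$\bar v(u)=\frac1{1-u}\int_u^1v,\qquad J(v)=\int_0^1\log v'-\int_0^1\log\bar v .$$

We have $\int_u^1w=2\varphi(w(u))$, and hence $w'/\bar w=\frac\pi2(1-u)e^{w^2}$. Since $\int_0^1w^2=1$ and $\int_0^1\log(1-u)\,du=-1$, it follows that $J(w)=\log(\pi/2)$.

As the degree grows, the Taylor polynomials $v$ of $w$ satisfy $a_1\le v'\uparrow w'$ and $\bar v\le\bar w$. By monotone convergence, we can fix one of them with $J(v)>\log c$.

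*Step (ii): a matroid.* The quantity $v(i/r)$ is a polynomial in $i-1$ with nonnegative coefficients. Each power of $i-1$ is a nonnegative combination of the binomials $\binom{i-1}{j}$. So there are $y_1,\dots,y_r\ge0$ with

$$v(i/r)=\sum_{k=1}^ry_k\binom{i-1}{k-1}\qquad(1\le i\le r),$$

and $y_1=v(1/r)>0$. Let $t_{(1)}\le\dots\le t_{(r)}$ be the sorted coordinates of $t$. Summing over nonempty subsets $S$ of $\{1,\dots,r\}$, define

$$K_*=\sum_Sy_{|S|}D_S,\qquad U_*(t)=\sum_Sy_{|S|}\max_{i\in S}t_i=\sum_{i=1}^rv(i/r)\,t_{(i)},\qquad I_*=\int_{\mathbb R_+^r}e^{-U_*}.$$

For large $M$, take a ground set with $\lfloor My_{|S|}\rfloor$ copies of each $S$. Declare a collection independent if it has distinct representatives. This is a transversal matroid of rank $r$. Let $B$ contain one copy of each singleton. Then $C(f)=S$ for every copy $f$ of $S$.

Give every element the rate $1/M$. This produces the same two distributions as $h=0$. Now let $M\to\infty$ with $r$ fixed.

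Dominated convergence gives $I\to I_*$. The ordered bases are exactly the Hall tuples of distinct elements, and tuples with a repeated element have total weight $O(1/M)$. By Eq. 4, $Z\to2^{-r}\operatorname{vol}(K_*)$. It therefore suffices to prove

$$\liminf_{r\to\infty}\frac1r\log\big(2^{-r}\operatorname{vol}(K_*)\,I_*\big)\ge J(v).\tag{5}$$

*Step (iii): the two factors.* Sort the coordinates of $t$ and integrate over their successive gaps. This gives

$$I_*=\frac{r!}{\prod_{j=1}^r\sum_{i=j}^rv(i/r)}=\prod_{j=1}^r\Big(\bar v\big(\tfrac{j-1}r\big)+O(1/r)\Big)^{-1}.$$

The error is uniform in $j$ because $v$ is Lipschitz. Since $\bar v$ is continuous and positive on $[0,1]$, we obtain $\frac1r\log I_*\to-\int_0^1\log\bar v$.

Next, let $b\in\mathbb R_+^r$ satisfy $b_{(i)}\le v(i/r)$ for all $i$. The rearrangement inequality gives $b^\top t\le U_*(|t_1|,\dots,|t_r|)$ for every $t$, so $b\in K_*$. The body $K_*$ is invariant under sign changes. Substituting $b_i=v(u_i)$, with $u_i$ independent and uniform on $[0,1]$, yields

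$$2^{-r}\operatorname{vol}(K_*)\ge\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{i=1}^rv'(u_i)\Big],\qquad\mathcal A=\{u_{(i)}\le i/r\text{ for all }i\}.$$

The event $\mathcal A$ says that $(\lceil ru_i\rceil)_i$ is a parking function, that is, its $i$-th smallest entry is at most $i$. There are $(r+1)^{r-1}$ such sequences [15], so $\mathbb P(\mathcal A)\ge1/r$.

Fix $\eta>0$. The function $\log v'$ is bounded. By Hoeffding's inequality,

$$\sum_i\log v'(u_i)\ge r\Big(\int_0^1\log v'-\eta\Big)$$

except with probability exponentially small in $r$. For large $r$ it follows that

$$2^{-r}\operatorname{vol}(K_*)\ge\frac1{2r}\exp\Big(r\int_0^1\log v'-r\eta\Big).$$

Letting $\eta\to0$ proves Eq. 5. ∎

### B.2 Proof of Theorem 3

**Upper bound.** The case $|E|=r$ is trivial. Otherwise, fix $B$ and put $\Lambda=\sum_{f\notin B}\lambda_f$. The solver returns $B$ when all its clocks ring before the first outside clock. Hence

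$$q_h(B)=\int_0^\infty\Lambda e^{-\Lambda s}\prod_{i\in B}(1-e^{-\lambda_is})\,ds\le\kappa^r\lambda^B\int_0^\infty\frac{\Lambda e^{-\Lambda s}s^r}{\prod_{i\in B}(1+\lambda_is)}\,ds .$$

Let $\sigma_j$ be the $j$-th elementary symmetric polynomial of $(\lambda_i)_{i\in B}$. Grouping subsets by their number of elements outside $B$ gives

$$Z\le\sum_{j=0}^r\sigma_{r-j}\,\frac{\Lambda^j}{j!}.\tag{6}$$

Let $Y_s$ count the arrivals by time $s$ of a Poisson process of rate $\Lambda$, together with $r$ further independent arrivals. The $i$-th further arrival has distribution function $\lambda_is/(1+\lambda_is)$. By Eq. 6,

$$\frac{Z\,e^{-\Lambda s}s^r}{\prod_{i\in B}(1+\lambda_is)}\le\mathbb P(Y_s=r).$$

Therefore

$$\frac{q_h(B)}{p_h(B)}\le\kappa^r\int_0^\infty\Lambda\,\mathbb P(Y_s=r)\,ds .$$

The integral is the expected number of Poisson arrivals that move $Y$ from $r$ to $r+1$. This is at most one, because $Y$ is nondecreasing.

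**Lower bound.** Let $a$ attain the maximum that defines $\kappa$. Put $\lambda_i=a$ on $B$, and split $\Lambda=r/(1+a)$ equally among the other elements. Consider the event that exactly the clocks in $B$ ring by time one. It gives

$$\frac{q_h(B)}{p_h(B)}\ge\frac{Z\,e^{-\Lambda}(1-e^{-a})^r}{a^r}=\kappa^r\,\frac{Z\,e^{-\Lambda}}{(1+a)^r}.$$

As $|E|\to\infty$, Eq. 6 becomes an equality, and the right side tends to $\kappa^r\,\mathbb P(Y_1=r)$.

The variable $Y_1$ is a sum of $r$ independent copies of $\mathrm{Poisson}(\frac1{1+a})+\mathrm{Bernoulli}(\frac a{1+a})$. Each copy has mean one, finite positive variance and lattice span one. By the local central limit theorem [8], $\sqrt r\,\mathbb P(Y_1=r)$ tends to a positive constant. It is positive for every $r$, so it is bounded away from zero. ∎

### B.3 Proof of Theorem 4

By [9], a nonempty family of $r$-sets is a matroid if and only if every edge of its convex hull joins two sets that differ by a single exchange. So the convex hull of $\mathcal Z$ has an edge $[z,z']$ with $|z\setminus z'|\ge2$.

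Choose $\ell\in\mathbb R^E$ whose maximizers over $\mathcal Z$ are exactly $z$ and $z'$. Choose $f'\in z'\setminus z$, and put $h=M\ell+b\,\delta_{f'}$. As $M\to\infty$ with $b$ fixed,

$$p_h(z)\to\frac1{1+e^b},\qquad q_h(z)\to\mathbb P\big((z-z')^\top\gamma>b\big).$$

Pick $f\in z\setminus z'$ and write $(z-z')^\top\gamma=\gamma_f+X$, with $X$ independent of $\gamma_f$. For every $b$,

$$R(\mathcal Z)\ge e^b\,\mathbb P(\gamma_f>b-X)=\mathbb E\Big[e^b\big(1-\exp(-e^{X-b})\big)\Big].$$

Letting $b\to\infty$, Fatou's lemma gives $R(\mathcal Z)\ge\mathbb E\,e^X$.

Since $|z\setminus z'|\ge2$, the independent summands of $X$ include a Gumbel variable with a plus sign. Its exponential is the reciprocal of a standard exponential variable, which has infinite mean. Hence $\mathbb E\,e^X=\infty$. ∎

## Appendix C. Proof of Corollary 1

Subtracting the definitions gives $\mathcal L_1-\mathrm{ELBO}(q_h)=\mathbb E_{q_h}\log(q_h/p_h)$, which lies in $[0,\log R(\mathcal Z)]$. By Jensen's inequality,

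$$\mathcal L_N\le\log\mathbb E_{q_h}\frac{P_\theta(x,z)}{p_h(z)}=\log P_\theta(x)+\log\sum_zP_\theta(z\mid x)\frac{q_h(z)}{p_h(z)} .$$

The last term is at most $\log R(\mathcal Z)$.

For fixed scores and a fixed positive model, the importance weights take finitely many positive values. The law of large numbers and bounded convergence show that the displayed inequality becomes an equality as $N\to\infty$.

Finally, fix $h$ and $z$. Take a uniform prior and a decoder that gives $x$ probability $1/2$ at $z$ and probability $\eta$ at every other structure. As $\eta\to0$, the posterior concentrates on $z$, and the last term tends to $\log(q_h(z)/p_h(z))$. Taking the supremum over $h$ and $z$ completes the proof. ∎
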